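\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\re}{\mathbb R}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\scal}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\epi}{epi}

\title{The orders of contact decide when circumcentered reflections always beat alternating projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the Circumcentered-Reflection Method (CRM) can converge more slowly than the Method of Alternating Projections (MAP), although each of its steps is at least as good. Consider a smooth convex set that touches a hyperplane at one point, and let $p\le q<\infty$ be the smallest and the largest order of contact of a tangent line there. For every such set with $p<q$, in every dimension, we prove that the slowest CRM sequences converge exactly like $k^{-p/(2(q-p))}$. We deduce that every CRM sequence is asymptotically faster than every nontrivial MAP sequence if and only if $q<p^2$. We then give two families of examples in which MAP wins from the same starting point. The first consists of epigraphs of polynomials and covers all even orders with $q>p^2$. In the second, MAP converges linearly from an open set of starting points, while CRM converges with a constant arbitrarily close to one, or arbitrarily slowly.
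\end{abstract}

\section{Introduction}\label{s1}

Consider the problem of finding a point common to a closed convex set $K$ and an affine manifold $U$ in a Euclidean space. By Pierra's product space construction \cite{Pierra}, it contains the feasibility problem for any finite number of closed convex sets. Write $P_K,P_U$ for the projections and $R_K,R_U$ for the reflections. The \emph{Method of Alternating Projections} (MAP) iterates $T=P_U\circ P_K$. The \emph{Circumcentered-Reflection Method} (CRM) of Behling, Bello-Cruz and Santos \cite{BBS18,BBS21} iterates the operator $C$ that sends $x\in U$ to the circumcenter of $x$, $R_K(x)$ and $R_U(R_K(x))$.

The point $C(x)$ is never farther from a solution than $T(x)$ is \cite[Theorem 2]{BBS21}. Arefidamghani, Behling, Bello-Cruz, Iusem and Santos \cite{ABBIS} pointed out that this does not by itself order the two sequences, and went on to compare rates. Under an error bound they obtained a better upper bound for CRM than for MAP. They also treated a problem without an error bound, in which $K$ is the epigraph of a differentiable convex function $f:\re^n\to[0,\infty)$ that vanishes only at $0$, and $U=\re^n\times\{0\}$. There MAP is always sublinear, while CRM is linear provided that
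\begin{equation}\label{A4}
\liminf_{x\to0}\frac{f(x)}{\norm{x}\,\norm{\nabla f(x)}}>0 .
\end{equation}
They verified \eqref{A4} for functions with a nonsingular Hessian and for radial functions with an analytic profile.

Condition \eqref{A4} fails for a polynomial as simple as $s^2+t^4$. Is CRM still certain to beat MAP in such cases? We answer this for all smooth $f$ that vanish to finite order along every line through $0$, hence for all analytic $f$. Let $p$ and $q$ be the smallest and the largest of these orders. We show in Section~\ref{s3} that, if $p<q$,
\[
\text{the slowest CRM sequences decay like } k^{-\frac{p}{2(q-p)}},\quad
\text{and the fastest MAP sequences like } k^{-\frac1{2p-2}} .
\]
Both statements hold for each individual $f$. Thus \eqref{A4} is necessary, as well as sufficient, for CRM to be linear from all starting points, and CRM beats MAP whatever their starting points exactly when $q<p^2$. The main work is the construction of a slow CRM sequence. We build it backward, by finding preimages under $C$ as minimax points of an explicit function.

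In Section~\ref{s4} the two methods start at the same point. For $f(s,t)=s^p+(s+t)^q$ we show that both extreme rates are attained from a common point, so the threshold $p^2$ cannot be raised in this setting either. For instance, with $s^2+(s+t)^6$ the MAP error is of order $k^{-1/2}$ and the CRM error is of order $k^{-1/4}$. For nonsmooth $f$, MAP can win from an open set of starting points, even when $K$ is a polyhedral cone in $\re^3$ and an error bound holds.

The earlier comparisons that we know of all favor CRM. If $K$ is affine, Bello-Cruz \cite{BC26a} identified CRM with a classical line search acceleration of MAP and found its sharp linear rate. Bauschke, Deutsch, Hundal and Park \cite{BDHP} had shown that this acceleration is faster than MAP for two subspaces, though not always for more. For the case in which $U$ meets the interior of $K$, see \cite{BC26b}. Sublinear rates of MAP at tangential intersections are studied in \cite{BLY,OSW}, and Ochiai, Sekiguchi and Waki \cite{OSW} show by example that they can depend on the starting point. Our estimates for MAP are elementary and in the same spirit.

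The closest work on the CRM side concerns Polyak's stepsize \cite{Polyak}, since CRM is Polyak's method for the function $\dist(\cdot,K)$ on $U$. Davis, Drusvyatskiy and Jiang \cite{DDJ} observed numerically that this method is sublinear at certain degenerate minimizers. He, Gao, Jiang, Udell and Zhang \cite[Theorem 4.1]{He} proved an upper bound under H\"older smoothness and growth, which corresponds to ours for $p=2$. Our upper bound uses the same argument. Their lower bounds for smooth convex functions use a different function for each number of iterations, and their Table~1 lists no lower bound under H\"older smoothness and growth together. Theorem~\ref{tCRM} provides one along a single infinite sequence, for every function in our class.

\section{Preliminaries}\label{s2}

Throughout the paper, $f$ satisfies the following assumption.
\begin{itemize}
\item[\bf A.] $f:\re^n\to\re$ is convex, $f(0)=0$, and $f(x)>0$ for $x\ne0$.
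\end{itemize}
We take $K=\epi f$ and identify $U=\re^n\times\{0\}$ with $\re^n$, so that $K\cap U=\{0\}$ and $T,C$ act on $\re^n$. MAP sequences are written $z^{k+1}=T(z^k)$ and CRM sequences $x^{k+1}=C(x^k)$. The letters $c,c'$ denote positive constants that may change from one formula to the next. We write $a_k\asymp b_k$ if $cb_k\le a_k\le c'b_k$ for all large $k$.

\begin{proposition}\label{pknown}
All MAP and CRM sequences converge to $0$, with nonincreasing norms. For $x\neq0$, the point $C(x)$ is the projection of $x$ onto $H_x\cap U$, where $H_x$ is the hyperplane through $P_K(x,0)$ with normal $(x,0)-P_K(x,0)$.
\end{proposition}

\begin{proof}
See \cite{CG} for MAP and \cite[Lemmas 3 and 5, Theorem 1]{BBS21} for CRM.
\end{proof}

Both operators can be expressed through $g(x):=\dist((x,0),K)$, which also satisfies A.

\begin{proposition}\label{pform}
The function $g$ is of class $\mathcal C^1$ on $\re^n\setminus\{0\}$, where
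\begin{gather}
T(x)=x-g(x)\nabla g(x),\qquad C(x)=x-\frac{g(x)}{\norm{\nabla g(x)}^2}\nabla g(x),\label{TC}\\
\norm{x}^2-\norm{C(x)}^2=\norm{x-C(x)}^2\Big(2\frac{\scal{\nabla g(x)}{x}}{g(x)}-1\Big)\ge\frac{g(x)^2}{\norm{\nabla g(x)}^2}.\label{dec}
\end{gather}
If $f$ is differentiable, then $T$ is a bijection with inverse $S(u):=u+f(u)\nabla f(u)$, and for $x\ne0$ and $u=T(x)$,
\begin{equation}\label{gf}
g(x)=f(u)\sqrt{1+\norm{\nabla f(u)}^2},\qquad \nabla g(x)=\frac{\nabla f(u)}{\sqrt{1+\norm{\nabla f(u)}^2}}.
\end{equation}
\end{proposition}

\begin{proof}
The gradient of $\frac12\dist^2(\cdot,K)$ is $\mathrm{Id}-P_K$, so that of $\frac12g^2$ is $\mathrm{Id}-T$. It follows that $H_x\cap U=\{y\mid g(x)+\scal{\nabla g(x)}{y-x}=0\}$. By convexity, $\scal{\nabla g(x)}{x}\ge g(x)>0$. This gives \eqref{TC}, and \eqref{dec} follows by expanding the square. If $f$ is differentiable, $P_K(x,0)=(u,f(u))$ is equivalent to $(x-u,-f(u))=f(u)(\nabla f(u),-1)$, which yields the remaining claims.
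\end{proof}

\begin{lemma}\label{lseq}
Let $\beta,c>0$ and let $(a_k)$ be a positive sequence tending to $0$. If $a_{k+1}\le a_k(1-ca_k^\beta)$ for all large $k$, then $a_k=O(k^{-1/\beta})$. If the reverse inequality holds for all large $k$, then $\liminf_k k^{1/\beta}a_k>0$.
\end{lemma}

\begin{proof}
As $a\to0$, we have $(a(1-ca^\beta))^{-\beta}-a^{-\beta}\to c\beta$. So the increments of $a_k^{-\beta}$ are eventually at least $c\beta/2$ in the first case, and at most $2c\beta$ in the second.
\end{proof}

\section{Exact rates of CRM and MAP under a finite type assumption}\label{s3}

In this section $f$ satisfies A and the following finite type assumption.
\begin{itemize}
\item[\bf FT.] $f$ is differentiable, is of class $\mathcal C^\infty$ near $0$, and for each $v\neq0$ the function $t\mapsto f(tv)$ vanishes at $t=0$ to a finite order $m(v)$.
\end{itemize}
Every analytic function satisfying A satisfies FT. The \emph{orders of contact} $m(v)$ are even positive integers. The sets $V_m:=\{v\mid f(tv)=O(|t|^m)\text{ as }t\to0\}$ are subspaces, because $0\le 2f(t(v+w))\le f(2tv)+f(2tw)$. They are nested, so $m(\cdot)$ takes finitely many values
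\[
p=m_1<m_2<\dots<m_r=q .
\]
Let $E_i$ be the orthogonal complement of $V_{m_i+1}$ in $V_{m_i}$. Then $\re^n$ is the orthogonal sum of the $E_i$, and nonzero vectors of $E_i$ have order $m_i$. We write $x_i$ for the component of $x$ in $E_i$, and set
\[
D_\delta x:=\sum_{i=1}^r\delta^{1/m_i}x_i\quad(\delta>0),\qquad \beta:=\frac{2(q-p)}{p}.
\]

We first describe $f$ and $g$ near $0$. The normal form in item (ii) is due to Schulz \cite{Schulz}; we include its short proof.

\begin{proposition}\label{pnormal}
\begin{enumerate}
\item[(i)] $g$ is of class $\mathcal C^\infty$ near $0$, and $g(x)/f(x)\to1$ as $x\to0$.
\item[(ii)] As $\delta\to0$, the functions $G_\delta:=\delta^{-1}g\circ D_\delta$ converge in $\mathcal C^2$ on bounded sets to a convex polynomial $Q$, and $Q(\xi)\ge c\sum_i\norm{\xi_i}^{m_i}$ on $\re^n$.
\item[(iii)] Near $0$, we have $c\norm{x}^q\le g(x)\le c'\norm{x}^p$ and $\norm{\nabla g(x)}\le c'g(x)^{1-1/p}$. The Taylor polynomial of degree $p$ of $g$ at $0$ is $x\mapsto Q(x_1)$.
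\end{enumerate}
Items (ii) and (iii) also hold for $f$, with the same $Q$.
\end{proposition}

\begin{proof}
(i) The derivative of $S$ at $0$ is the identity. So $T$ is smooth near $0$, and so is $g$ by \eqref{gf}. With $u=T(x)$, convexity gives $0\le f(x)-f(u)\le f(u)\scal{\nabla f(x)}{\nabla f(u)}$. Hence $f(x)/f(u)\to1$, and \eqref{gf} gives $g/f\to1$. In particular $g$ has the same orders as $f$, and the rest of the proof applies to both functions.

(ii) Choose an orthonormal basis $(e_l)$ adapted to the $E_i$. By convexity,
\[
0\le g(x)\le\frac1n\sum_l g(n\scal{x}{e_l}e_l)\le c\sum_i\norm{x_i}^{m_i}
\]
near $0$. Thus $G_\delta$ stays bounded on bounded sets as $\delta\to0$. Write the Taylor polynomial of degree $q$ of $g$ as a finite sum $\sum_wQ_w$, where $Q_w\circ D_\delta=\delta^wQ_w$. Since $\norm{D_\delta}=\delta^{1/q}$ for $\delta\le1$, the remainder contributes $O(\delta^{1/q})$ to $G_\delta$, in $\mathcal C^2$ on bounded sets. Boundedness forces $Q_w=0$ for $w<1$, and so $G_\delta\to Q:=Q_1$.

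The polynomial $Q$ is convex and nonnegative. If $Q(v)=0$, then $Q$ vanishes on the segment $[0,v]$, hence on its line. So the zero set of $Q$ is a subspace. It is invariant under $D_\delta$, so if it were nontrivial it would contain a nonzero $v$ in some $E_i$. But for such $v$ we have $Q(v)=\lim_{t\to0}g(tv)/t^{m_i}>0$. Therefore $Q$ is positive on the compact set $\Xi:=\{\xi\mid\sum_i\norm{\xi_i}^{m_i}=1\}$, and the lower bound follows by scaling.

(iii) Write $x=D_\delta\xi$ with $\xi\in\Xi$ and $\delta=\sum_i\norm{x_i}^{m_i}$. The estimates follow from (ii), since $g(x)=\delta G_\delta(\xi)$ and $(\nabla g(x))_i=\delta^{1-1/m_i}(\nabla G_\delta(\xi))_i$. Finally, a monomial of degree at most $p$ has weight $w<1$ unless it has degree $p$ and involves only $x_1$.
\end{proof}

We deal first with MAP. Let $\mathcal N:=\{x\mid\norm{x-x_1}\le\norm{x_1}\}$, a closed cone around $E_1$.

\begin{proposition}\label{pMAP}
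\begin{enumerate}
\item[(i)] Every MAP sequence with $z^0\ne0$ satisfies $\liminf_k k^{1/(2p-2)}\norm{z^k}>0$.
\item[(ii)] If such a sequence stays in $\mathcal N$, then $\norm{z^k}\asymp k^{-1/(2p-2)}$.
\item[(iii)] Some MAP sequence with $z^0\ne0$ stays in $\mathcal N$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $T$ is injective, $z^k\ne0$ for all $k$. By \eqref{TC} and Proposition~\ref{pnormal}(iii), $\norm{T(x)}\ge\norm{x}-c\norm{x}^{2p-1}$ near $0$. Lemma~\ref{lseq} gives (i).

Now let $u\in\mathcal N$ with $0<\norm{u}\le\rho$, where $\rho$ is small. By Proposition~\ref{pnormal}(iii) and Euler's identity, both $f(u)$ and $\scal{\nabla f(u)}{u_1}$ are comparable to $\norm{u_1}^p$, while the component of $\nabla f(u)$ orthogonal to $E_1$ is $O(\norm{u_1}^p)$. Hence $x=S(u)$ satisfies
\begin{equation}\label{cone}
\norm{x_1}\ge\norm{u_1}+c\norm{u_1}^{2p-1},\qquad \norm{x-x_1}\le\norm{u-u_1}+c'\norm{u_1}^{2p},\qquad\norm{x}\le2\norm{u}.
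\end{equation}
Taking $u=z^{k+1}$ and $a_k=\norm{z^k_1}$, we obtain $a_k-a_{k+1}\ge ca_{k+1}^{2p-1}\ge c'a_k^{2p-1}$ for large $k$. This proves (ii).

If $\rho$ is small enough, \eqref{cone} also gives $S(u)\in\mathcal N$. Start from a point of $E_1$ of small norm $\varepsilon>0$ and apply $S$ until the norm first lies in $[\rho/2,\rho]$. Read backward, this is a finite MAP sequence in $\mathcal N$, whose length tends to infinity as $\varepsilon\to0$. Any cluster point of the initial points of these sequences proves (iii).
\end{proof}

For CRM, \eqref{dec} and Proposition~\ref{pnormal}(iii) show that, near $0$,
\begin{equation}\label{upper}
\norm{C(x)}^2\le\norm{x}^2-c\,g(x)^{2/p}\le\norm{x}^2\big(1-c'\norm{x}^\beta\big).
\end{equation}
We want a sequence for which this estimate is sharp on average. Assume $p<q$, so that $r\geq2$. For $x\neq0$ define
\[
\ell_i(x):=\norm{x}^{q/m_i},\qquad \xi_i(x):=\frac{x_i}{\ell_i(x)},\qquad \tau_i(x):=\frac{\ell_i(x)^2}{\ell_1(x)^2}.
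\]
Thus $\ell_i$ is the order of the width, along $E_i$, of the sublevel set $\{g\le\norm{x}^q\}$. We have $\tau_1=1$ and $\tau_r=\norm{x}^{-\beta}$. Each $\tau_i$ is nonincreasing in $\norm{x}$, and $\tau_j/\tau_i\to0$ as $x\to0$ whenever $j<i$.

The plan is as follows. Most backward steps will have length $O(\ell_1)$. Under such steps an intermediate component $\xi_j$, $1<j<r$, may drift outward. When it has drifted too far, we bring it back by one step of length $O(\ell_j)$. This changes $\norm{x}^2$ as much as $\tau_j$ short steps do, but it will be needed only once in about $\tau_j$ steps.

We now fix the region in which this takes place. Set $\Lambda_r:=1$ and, for $j=r-1,\dots,1$ in turn,
\begin{align*}
A_j&:=\max\{Q(\eta)\mid \eta_i=0\ (i<j),\ \norm{\eta_j}=1,\ \norm{\eta_i}\le\Lambda_i\ (i>j)\},\\
B_j&:=\max\{\norm{\eta}\mid Q(\eta)\le A_j(1+\norm{\eta})\},\\
\Lambda_j&:=3+\max\{B_j,\dots,B_{r-1}\}.
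\end{align*}
The $B_j$ are finite because $Q$ grows at least quadratically at infinity. Let
\[
\Omega:=\{x\ne0\mid\norm{\xi_i(x)}\le\Lambda_i\text{ for all }i\}.
\]
The condition for $i=r$ always holds, and $\norm{\xi_r(x)}\to1$ as $x\to0$ in $\Omega$.

\begin{proposition}\label{ppre}
There is $L>0$ with the following property. For every $x\in\Omega$ close enough to $0$ and every $j\in\{1,\dots,r-1\}$, there is $y$ such that $C(y)=x$ and
\begin{enumerate}
\item[(i)] $\norm{\xi_i(y)}\le\Lambda_i-2$ for $i\le j$;
\item[(ii)] $\norm{\xi_i(y)}\le\norm{\xi_i(x)}+L\tau_j(x)/\tau_i(x)$ for $i>j$;
\item[(iii)] $\norm{x}^2\le\norm{y}^2\le\norm{x}^2\big(1+L\tau_j(x)/\tau_r(x)\big)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $j$. Write $\ell_i,\xi_i$ for the values at $x$, and put $\delta=\norm{x}^q$, so that $\ell_i=\delta^{1/m_i}$. The map $v\mapsto v/\norm{v}^2$ is an involution. Hence, by \eqref{TC}, a point $y\notin\{0,x\}$ satisfies $C(y)=x$ if and only if
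\begin{equation}\label{crit}
\frac{\nabla g(y)}{g(y)}=\frac{y-x}{\norm{y-x}^2},
\end{equation}
that is, if and only if it is a critical point of $\log g(\cdot)-\log\norm{\cdot-x}$. We claim that for all $x\in\Omega$ close enough to $0$ there is such a critical point $y=D_\delta\eta$ with
\begin{equation}\label{claim}
\norm{\eta}\le B_j+1,\qquad\norm{\eta_r}\ge\tfrac12,\qquad\norm{y-x}\le(B_j+\Lambda_j+2)\,\ell_j .
\end{equation}
By compactness, it suffices to prove this for all late terms of a sequence $x\to0$ in $\Omega$ along which each $\xi_i$ converges, say to $\zeta_i$. Note that $\norm{\zeta_r}=1$. Put $\bar\zeta=\sum_{i>j}\zeta_i$ and $F=E_1\oplus\dots\oplus E_j$.

Use the affine coordinates $(a,w)\in F\times F^\perp$ given by $y=D_\delta a+\sum_{i>j}x_i+\ell_jw$. Then
\begin{equation}\label{coord}
\eta=a+\sum_{i>j}\Big(\xi_i+\frac{\ell_j}{\ell_i}w_i\Big),\qquad
\frac{\norm{y-x}^2}{\ell_j^2}=\sum_{i\le j}\frac{\ell_i^2}{\ell_j^2}\norm{a_i-\xi_i}^2+\norm{w}^2 .
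\end{equation}
We seek a critical point of $\Phi_x(a,w):=\log G_\delta(\eta)-\log(\norm{y-x}/\ell_j)$. By \eqref{coord} and Proposition~\ref{pnormal}(ii), along our sequence $\Phi_x$ converges, in $\mathcal C^2$ on compact subsets of $\{a_j\ne\zeta_j\}$, to
\[
\Phi(a,w):=\log Q(a+\bar\zeta)-\tfrac12\log\big(\norm{a_j-\zeta_j}^2+\norm{w}^2\big).
\]

Let $\psi:=\Phi(\cdot,0)$. Since $Q(a+\bar\zeta)\ge c(1+\norm{a}^2)$, the sublevel sets of $\psi$ are compact subsets of $\{a_j\ne\zeta_j\}$. Let $a$ be a minimizer of $\psi$, and compare it with a unit vector $e\in E_j$ such that $\norm{e-\zeta_j}=1+\norm{\zeta_j}$. This gives
\[
Q(a+\bar\zeta)\le A_j\frac{\norm{a_j-\zeta_j}}{1+\norm{\zeta_j}}\le A_j(1+\norm{a+\bar\zeta}),
\]
so $\norm{a+\bar\zeta}\le B_j$. We may therefore fix $\varepsilon>0$ such that $\norm{a+\bar\zeta}\le B_j+\frac12$ on the compact set $X:=\{\psi\le\min\psi+\varepsilon\}$. Fix also $\gamma\in(0,\frac12]$ with $\gamma<\min_{a\in X}\norm{a_j-\zeta_j}$.

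For $a\in X$ and $\norm{w}\le\gamma$, the Hessian of $\Phi$ in $w$ is negative definite, and $\Phi(a,\cdot)$ is maximal at $w=0$. So, late in the sequence and for all $a\in X$, the function $\Phi_x(a,\cdot)$ has a negative definite Hessian on this ball and a unique maximizer $w_x(a)$ there, which is interior. By the implicit function theorem, $w_x$ is $\mathcal C^1$ in the interior of $X$. The continuous functions $a\mapsto\Phi_x(a,w_x(a))$ converge to $\psi$ uniformly on $X$, so they eventually attain their minimum over $X$ at an interior point $a$. Then $(a,w_x(a))$ is a critical point of $\Phi_x$, and \eqref{coord} shows that it eventually satisfies \eqref{claim}. The claim is proved.

By \eqref{claim}, $\eta$ lies in a fixed compact set that does not contain $0$. Hence $\norm{\nabla G_\delta(\eta)}/G_\delta(\eta)$ is bounded for small $\delta$. From \eqref{crit}, \eqref{dec} and \eqref{claim} we obtain, for a constant $L$,
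\begin{gather*}
\norm{\eta_i-\xi_i}=\frac{\norm{y-x}^2}{\ell_i^2}\,\frac{\norm{(\nabla G_\delta(\eta))_i}}{G_\delta(\eta)}\le L\frac{\ell_j^2}{\ell_i^2},\\
0\le\norm{y}^2-\norm{x}^2=\norm{y-x}^2\Big(2\frac{\scal{\nabla G_\delta(\eta)}{\eta}}{G_\delta(\eta)}-1\Big)\le L\ell_j^2 .
\end{gather*}
The second line is (iii), since $\ell_r=\norm{x}$. As $\norm{y}\ge\norm{x}$, we have $\norm{\xi_i(y)}\le\norm{\eta_i}$. So the first line gives (ii), and (i) holds because $B_j+1\le\Lambda_i-2$ for $i\le j$.
\end{proof}

\begin{theorem}\label{tCRM}
Assume that $f$ satisfies A and FT, with $p<q$. Then every CRM sequence satisfies $\norm{x^k}=O(k^{-p/(2(q-p))})$, and there are starting points arbitrarily close to $0$ for which
\[
\norm{x^k}\asymp k^{-\frac{p}{2(q-p)}} .
\]
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{upper} and Lemma~\ref{lseq}.

For the lower bound, define $M_j:=\beta L/2+L\sum_{j<i<r}M_i$ for $j=r-1,\dots,1$. On $\Omega$, let
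\[
\chi_i:=\max\{\norm{\xi_i}-\Lambda_i+2,\,0\}\in[0,2],\qquad \Psi:=\tau_r-\sum_{1<i<r}M_i\tau_i\chi_i .
\]
Take any $\rho>0$ so small that \eqref{upper} holds for $\norm{x}\le\rho$ and that, for $x\in\Omega$ with $\norm{x}\le\rho$, Proposition~\ref{ppre} applies, $L\tau_j\le\tau_i$ whenever $j<i$, and $\tau_r/2\le\Psi\le\tau_r$.

Given such an $x$, let $j$ be the largest index in $\{2,\dots,r-1\}$ with $\chi_j(x)>1$, and let $j=1$ if there is none. Let $y$ be the corresponding preimage from Proposition~\ref{ppre}. For $j<i<r$ we have $\norm{\xi_i(x)}\le\Lambda_i-1$. Hence $y\in\Omega$, and $\norm{y}\le\sqrt2\norm{x}$. Items (iii), (ii) and (i) give, in this order,
\begin{align*}
\tau_r(y)&\ge\tau_r(x)\big(1+L\tau_j(x)/\tau_r(x)\big)^{-\beta/2}\ge\tau_r(x)-\tfrac12\beta L\,\tau_j(x),\\
\tau_i(y)\chi_i(y)&\le\tau_i(x)\chi_i(y)\le\tau_i(x)\chi_i(x)+L\tau_j(x)\qquad(j<i<r),\\
\chi_i(y)&=0\qquad(i\le j).
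\end{align*}
Therefore
\begin{equation}\label{pot}
\Psi(x)-\Psi(y)\le M_j\tau_j(x)-\sum_{1<i\le j}M_i\tau_i(x)\chi_i(x)\le M_1 .
\end{equation}
Indeed, the middle expression equals $M_1$ if $j=1$, and is negative if $j>1$ because then $\chi_j(x)>1$.

Start from a point of $E_r$ of norm $\varepsilon\in(0,\rho/2)$, which belongs to $\Omega$, and take preimages by this rule as long as the norm is below $\rho/2$. By \eqref{upper}, each step raises the squared norm by at least $c\varepsilon^{2+\beta}$. So after some number $N$ of steps we reach a point $x_\varepsilon$ with $\rho/2\le\norm{x_\varepsilon}\le\rho$. Summing \eqref{pot}, we obtain
\begin{equation}\label{slow}
\norm{C^k(x_\varepsilon)}^{-\beta}\le2\Psi(C^k(x_\varepsilon))\le2(\rho/2)^{-\beta}+2M_1k\qquad(0\le k\le N).
\end{equation}
The case $k=N$ shows that $N\to\infty$ as $\varepsilon\to0$. Let $x^0$ be a cluster point of the $x_\varepsilon$ as $\varepsilon\to0$. The operator $C$ is continuous away from $0$, and \eqref{slow} keeps each iterate away from $0$. By induction, $\norm{C^k(x^0)}^{-\beta}\le2(\rho/2)^{-\beta}+2M_1k$ for all $k$.
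\end{proof}

This proof uses only Proposition~\ref{pnormal}(ii)--(iii), convexity and the formula for $C$ in \eqref{TC}. So the theorem also holds for Polyak's iteration $x\mapsto x-f(x)\nabla f(x)/\norm{\nabla f(x)}^2$, started near $0$. For $p=2$ its slow sequences satisfy $f(x^k)\ge ck^{-q/(q-2)}$. This matches the exponent in \cite[Theorem 4.1]{He} for a Lipschitz gradient and growth of order $q$.

\begin{corollary}
Under A and FT, the following are equivalent: (i) $p=q$; (ii) condition \eqref{A4} holds; (iii) every CRM sequence converges at least R-linearly.
\end{corollary}

\begin{proof}
Proposition~\ref{pnormal}(iii) bounds the quotient in \eqref{A4} below by $c\norm{x}^{q/p-1}$, so (i) implies (ii). That (ii) implies (iii) is proved in \cite[Section 4]{ABBIS}. By Theorem~\ref{tCRM}, (iii) implies (i).
\end{proof}

We can now compare the two methods.

\begin{theorem}\label{tsquare}
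Assume that $f$ satisfies A and FT. Consider CRM and MAP sequences from nonzero starting points $x^0$ and $z^0$.
\begin{enumerate}
\item[(i)] If $q<p^2$, then $\norm{x^k}/\norm{z^k}\to0$ for all $x^0,z^0$.
\item[(ii)] If $q=p^2$, then $\norm{x^k}/\norm{z^k}$ is bounded for all $x^0,z^0$, and bounded away from $0$ for some $x^0,z^0$.
\item[(iii)] If $q>p^2$, then $\norm{x^k}/\norm{z^k}\to\infty$ for some $x^0,z^0$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $p=q$, then $q<p^2$, and (i) follows from \eqref{upper} and Proposition~\ref{pMAP}(i). If $p<q$, Theorem~\ref{tCRM} and Proposition~\ref{pMAP} show that the ratio is always $O(k^\alpha)$, and is of exact order $k^\alpha$ for some pair, where
\[
\alpha=\frac1{2p-2}-\frac{p}{2(q-p)}=\frac{q-p^2}{2(p-1)(q-p)} .\qedhere
\]
\end{proof}

If one compares worst cases over a small ball of starting points, CRM wins for all $p$ and $q$. Indeed, $T$ is a unit gradient step for $\frac12g^2$, whose gradient is $1$-Lipschitz. Hence $\sum_l\norm{z^{l+1}-z^l}^2\le g(z^0)^2$ and $\norm{z^k-z^0}\le\sqrt k\,g(z^0)$. For $z^0\in E_r$ of norm $ck^{-1/(2q-2)}$ with $c$ small, this gives $\norm{z^k}\ge\norm{z^0}/2$. By \eqref{upper}, the CRM error is of smaller order, uniformly on the ball.

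\section{Two families of examples for which MAP is faster than CRM from the same point}\label{s4}

The two starting points in Theorem~\ref{tsquare}(iii) may differ. From now on we require $x^0=z^0$. If $n=1$, then $T$ is nondecreasing and $C(x)$ lies between $0$ and $T(x)$, so $|x^k|\le|z^k|$ by induction. We therefore take $n=2$, and write $x=(s,t)$ and $x^k=(s_k,t_k)$.

The first family is
\begin{equation}\label{poly}
f(s,t)=s^p+(s+t)^q,\qquad 2\le p<q,\quad p,q\text{ even}.
\end{equation}
Assumptions A and FT hold, $E_1$ and $E_2$ are the $s$-axis and the $t$-axis, and $Q(s,t)=s^p+t^q$. By \eqref{gf}, $C(x)=u-f(u)\nabla f(u)/\norm{\nabla f(u)}^2$ with $u=T(x)$. Hence $\scal{\nabla f(u)}{C(x)}\ge(p-1)f(u)>0$ for $x\ne0$, and $C$ maps the punctured plane continuously into itself. The idea is that the fast MAP sequences follow a curve, and the longer CRM steps overshoot it.

For $x=D_\delta\xi$ and $\epsilon=\delta^{2/p-2/q}$, formula \eqref{TC} reads
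\begin{equation}\label{scaled}
D_\delta^{-1}C(x)=\xi-\frac{G_\delta}{(\partial_1G_\delta)^2+\epsilon(\partial_2G_\delta)^2}\,\big(\partial_1G_\delta,\ \epsilon\,\partial_2G_\delta\big),
\end{equation}
with $G_\delta$ and its derivatives evaluated at $\xi$. Let $\sigma=s/|t|^{q/p}$ and take $\delta=|t|^q$. Marking the values at $C(x)$ with a prime, we obtain
\begin{equation}\label{newton}
t'=t\big(1+O(|t|^\beta)\big),\qquad \sigma'=\Theta(\sigma)+o(1),\qquad \Theta(\sigma):=\sigma-\frac{\sigma^p+1}{p\sigma^{p-1}},
\end{equation}
as $t\to0$, uniformly for $\sigma$ in compact subsets of $\re\setminus\{0\}$. The odd function $\Theta$ is Newton's map for the polynomial $\sigma^p+1$, which has no real root. Note that $\Theta(1)\ge0$. Fix $\sigma_0\in(0,1)$ with $\Theta(\sigma_0)<-1$, and define
\[
\mathcal R:=\{s>|t|^{q/p}\},\quad \mathcal L:=\{s<\sigma_0|t|^{q/p}\},\quad \mathcal B:=\{t\ne0,\ \sigma_0\le|\sigma|\le1\}.
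\]
The set $\mathcal B$ is closed in the punctured plane. The next proof is the usual nested interval argument of one-dimensional dynamics.

\begin{proposition}\label{pcross}
There is $\rho>0$ such that every path in $\{0<\norm{x}\le\rho\}$ from $\mathcal R$ to $\mathcal L$ contains a point whose CRM sequence stays in $\mathcal B$. Every CRM sequence that eventually stays in $\mathcal B$ satisfies $\norm{x^k}\asymp k^{-1/\beta}$.
\end{proposition}

\begin{proof}
Call a path in $\mathcal B$ a \emph{crossing} if $|\sigma|$ takes both values $\sigma_0$ and $1$ on it. A path from $\mathcal R$ to $\mathcal L$ that avoids $0$ contains a crossing: stop at the first time that $s=\sigma_0|t|^{q/p}$, and start at the last earlier time that $s=|t|^{q/p}$.

Consider a crossing with $\sigma>0$. If $\rho$ is small, \eqref{newton} shows that $t'\ne0$ along it, and that $\sigma'$ takes a value below $-1$ and a value above $-\sigma_0$. So its image under $C$ contains a crossing. The same holds if $\sigma<0$, and $C$ does not increase norms. Repeating the argument gives nested compact parameter intervals, and a point of their intersection proves the first assertion. The second follows from \eqref{newton}, Lemma~\ref{lseq} applied to $|t_k|$, and the upper bound in Theorem~\ref{tCRM}.
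\end{proof}

Let $\nu:=q-p+1\ge3$ and $\theta:=1-1/p$. Since $1-\theta^\nu<\nu/p$, we can fix $\kappa$ with
\begin{equation}\label{kappa}
\frac{q}{p\nu}<\kappa<\frac{q}{p^2(1-\theta^\nu)} .
\end{equation}
For $\bar s>0$, consider the cusp $W:=\{0<s\le\bar s,\ 0\le t\le\kappa s^\nu\}$.

\begin{proposition}\label{pcusp}
The following statements hold for all small enough $\bar s$.
\begin{enumerate}
\item[(i)] If $u\in W$ and the first coordinate of $S(u)$ is at most $\bar s$, then $S(u)\in W$.
\item[(ii)] For each $k$, we have $C^k(x)\in\mathcal R$ for all $x\in W$ close enough to $0$.
\item[(iii)] For each $x\in W$ there is $k$ with $C^k(x)\in\mathcal L$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $u=(s,t)\in W$ and $S(u)=(\hat s,\hat t)$. Then $\hat s-s\ge f(u)ps^{p-1}$. By the first inequality in \eqref{kappa}, for small $\bar s$,
\[
0\le\hat t-t\le f(u)\,q s^{q-1}(1+\kappa s^{\nu-1})^{q-1}\le f(u)\,\kappa\nu p\,s^{q-1}\le\kappa(\hat s^\nu-s^\nu).
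\]
This proves (i).

Next let $x=(\lambda a,\lambda^\nu b)$, where $(a,b)$ ranges over a compact subset of $\{a>0\}$ and $\lambda\downarrow0$. Then $u=T(x)=(\lambda a,0)+o(\lambda)$, so \eqref{gf} gives
\[
g(x)\sim(\lambda a)^p,\qquad\partial_1g(x)\sim p(\lambda a)^{p-1},\qquad\partial_2g(x)\sim q(\lambda a)^{q-1}.
\]
Hence, in the coordinates $(a,b)$, the operator $C$ converges locally uniformly on $\{a>0\}$ to
\begin{equation}\label{limit}
(a,b)\mapsto\big(\theta a,\ b-qa^\nu/p^2\big).
\end{equation}
A point of $W$ has $a=1$ and $b\in[0,\kappa]$ if we take $\lambda=s$. This proves (ii). By the second inequality in \eqref{kappa}, some fixed iterate of \eqref{limit} sends $\{1\}\times[0,\kappa]$ into $\{b<0\}$. So, for small $\bar s$, every CRM sequence starting in $W$ has $t_k<0$ for some $k$.

To prove (iii), consider a small point $x=(s,t)\notin\mathcal L$ with $t<0$. Then $s>0$. With $\delta=s^p$, the point $\xi=D_\delta^{-1}x$ has first coordinate $1$ and a bounded second coordinate. Proposition~\ref{pnormal}(ii) and \eqref{scaled} give
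\[
s'\le\Big(1-\frac1{2p}\Big)s,\qquad\frac{g(x)}{\norm{\nabla g(x)}^2}\le cs^{2-p}\le c'|t|^{2q/p-q}.
\]
We also have $\partial_2g(x)\ge-q|t|^{q-1}$. To see this, let $(u_1,u_2)=T(x)$. If $u_1+u_2\ge0$, then $\partial_2g(x)\geq 0$ by \eqref{gf}. Otherwise the equation $x=S(u)$ forces $u_1>0$ and $u_2>t$, so that $t<u_1+u_2<0$, and \eqref{gf} applies again. It follows that $t'\le t+c|t|^{1+\beta}<0$.

Suppose now that a CRM sequence starting in $W$ never enters $\mathcal L$. From some index on we have $t_k<0$ and $|t_{k+1}|\ge|t_k|(1-c|t_k|^\beta)$, while $\sigma_0|t_k|^{q/p}\le s_k$ and $s_k$ decays geometrically. This contradicts Lemma~\ref{lseq}.
\end{proof}

\begin{theorem}\label{tsame}
For $f$ as in \eqref{poly}, there are points $x^0=z^0$ arbitrarily close to $0$ for which
\[
\norm{z^k}\asymp k^{-\frac1{2p-2}}\qquad\text{and}\qquad\norm{x^k}\asymp k^{-\frac p{2(q-p)}} .
\]
In particular, $\norm{x^k}/\norm{z^k}\to\infty$ if $q>p^2$.
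\end{theorem}

\begin{proof}
Take $\bar s$ so small that Proposition~\ref{pcusp} holds and that $W$ lies in $\mathcal N$ and in the disc of Proposition~\ref{pcross}. Let $\Gamma_N$ be the path $a\mapsto S^N(a,0)$, $a\geq 0$, stopped when its first coordinate first equals $\bar s$, and let $e_N$ be its endpoint. The map $S$ preserves the quadrant $\{s>0,\,t\ge0\}$ and increases $s$ there. So, by Proposition~\ref{pcusp}(i), each nonzero $x\in\Gamma_N$ satisfies $T^l(x)\in W$ for $0\le l\le N$.

Pass to a subsequence along which $e_N\to e\in W$. By Proposition~\ref{pcusp}(iii), $C^m(e)\in\mathcal L$ for some $m$, and hence $C^m(e_N)\in\mathcal L$ for large $N$. By Proposition~\ref{pcusp}(ii), there is $\underline s\in(0,\bar s)$ such that $C^m$ maps $W\cap\{s=\underline s\}$ into $\mathcal R$. Consider the part of $\Gamma_N$ after its last visit to $\{s=\underline s\}$. Its image under $C^m$ is a path from $\mathcal R$ to $\mathcal L$. By Proposition~\ref{pcross}, this part contains a point $y_N$ with $C^l(y_N)\in\mathcal B$ for all $l\ge m$.

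Let $x^0$ be a cluster point of $(y_N)$. Its first coordinate is at least $\underline s$, so $x^0\neq0$. By continuity, its MAP sequence stays in $\mathcal N$, and its CRM sequence stays in $\mathcal B$ from the index $m$ on. Propositions~\ref{pMAP}(ii) and \ref{pcross} give the two rates.
\end{proof}

These starting points are chosen with care. In the second family $f$ is nonsmooth, and MAP wins from every point of an open sector. Fix $M\ge1$ and put
\[
\mu:=\frac{M^2}{1+M^2},\qquad\eta:=\frac{M}{1+2M^2}<1,\qquad Z:=\{t\ge|s|\},\qquad\Sigma:=\{0<s<-\mu t\}.
\]
Let $h:\re^2\to\re$ be convex, with $h(0)=0$, $h(x)\le\eta\norm{x}$ for all $x$, and $h>0$ on $Z\setminus\{0\}$. Then
\begin{equation}\label{wedge}
f(s,t):=\max\{M(|s|-t),\ h(s,t)\}
\end{equation}
satisfies A.

We will use the following consequence of Proposition~\ref{pknown}. Let $l=\scal{v}{\cdot}$ be a linear function with $l\le f$ and $l(x)>0$, and let $\hat x$ be the projection of $x$ onto the line $\{l=0\}$. The projection of $(x,0)$ onto $\epi l\supset K$ is $(u,l(u))$, where
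\begin{equation}\label{facet}
u=\hat x+\frac{x-\hat x}{1+\norm{v}^2};\qquad\text{hence }C(x)=\hat x\ \text{ whenever } f(u)=l(u).
\end{equation}

\begin{proposition}\label{pwedge}
Let $f$ be as in \eqref{wedge} and $x^0=z^0=(s,t)\in\Sigma$. Then $z^k=(0,t/(1+M^2)^k)$ for $k\ge1$, and $x^2=(-d,d)$ for some $d>0$.
\end{proposition}

\begin{proof}
Let $t<0$ and $|s|\le-\mu t$. The point $\pi=(1-\mu)(0,t,-Mt)$ belongs to $K$, because $h\le M\norm{\cdot}$. It lies on the graphs of both linear functions $M(\pm s-t)$. Moreover,
\[
(s,t,0)-\pi=\Big(s,\mu t,\frac{\mu t}{M}\Big)=\frac{-\mu t+s}{2M}(M,-M,-1)+\frac{-\mu t-s}{2M}(-M,-M,-1)
\]
is a nonnegative combination of their outer normals. So $\pi=P_K(s,t,0)$ and $T(s,t)=(0,t/(1+M^2))$, which gives the formula for $z^k$.

The displayed vector is orthogonal to $\pi$. Hence $x^1$ is the projection of $(s,t)$ onto the line through $0$ orthogonal to $(s,\mu t)$, namely
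\[
x^1=\frac{(1-\mu)st}{s^2+\mu^2t^2}(-\mu t,s)=:(-a,-b).
\]
Since $(s,t)\in\Sigma$, we have $a>b>0$. Apply \eqref{facet} at $x^1$ with $v=(-M,-M)$. Here $\hat x=(-d,d)$ with $d=(a-b)/2$. The point $u$ has a negative first coordinate, and $l(u)=\eta(a+b)\ge\eta\norm{u}\ge h(u)$. So $f(u)=l(u)$ and $x^2=\hat x$.
\end{proof}

Thus MAP never sees $h$, while CRM lands in the wedge $Z$, where $f=h$.

\begin{theorem}\label{topen}
Let $M\ge1$. In each of the following cases there is a function $f:\re^2\to\re$ satisfying A such that, from every point of the open sector $\Sigma$, MAP converges Q-linearly with asymptotic constant $1/(1+M^2)$ and CRM behaves as stated.
\begin{enumerate}
\item[(i)] Given $\varrho\in(0,1)$, CRM converges Q-linearly with asymptotic constant $\varrho$. Moreover, $K$ is a polyhedral cone, and the error bound $\dist(\cdot,K)\ge c\dist(\cdot,K\cap U)$ holds on $U$.
\item[(ii)] Given positive numbers $\varepsilon_k\to0$, CRM satisfies $\norm{x^k}/\varepsilon_k\to\infty$.
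\end{enumerate}
\end{theorem}

\begin{proof}
We use \eqref{wedge}, so the statement on MAP follows from Proposition~\ref{pwedge}.

(i) Choose $\gamma\in(0,1)$ with $\varrho=(1-\gamma^2)/(1+\gamma^2)$, and let $h(s,t)=\eta(|s|+\gamma t)/\sqrt{1+\gamma^2}$. Apply \eqref{facet} with the linear piece of $h$ that is active at $x$. For $x=(-d,d)$ we get $\hat x=\frac{d(1-\gamma)}{1+\gamma^2}(\gamma,1)$, and for $x=a(\pm\gamma,1)$ with $a>0$ we get $\hat x=\varrho a(\mp\gamma,1)$. In both cases $x,\hat x\in Z$, and the first coordinate of $\hat x$ is smaller in modulus than that of $x$. As $\norm{v}=\eta<1$, the point $u$ is nearer to $x$ than to $\hat x$. So it lies in $Z$, on the same side of $\{s=0\}$ as $x$, and $f(u)=l(u)$. Therefore $\norm{x^{k+1}}=\varrho\norm{x^k}$ for $k\ge3$. The error bound holds because $g$ is continuous, positively homogeneous and positive on the unit circle.

(ii) Choose positive integers $N_1<N_2<\cdots$ with $\sqrt{\varepsilon_k}\le2^{-j-1}$ for $k\ge N_j$. Let $\omega:(0,1]\to(0,\frac18]$ be continuous and nondecreasing, with $\omega(2^{-j})\le1/(8N_{j+1})$. On $(0,1]$ define
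\[
\psi(t):=\int_0^t\omega(a)\,da,\qquad\phi(t):=\frac{\psi(1)}2\exp\Big(-\int_t^1\frac{da}{\psi(a)}\Big).
\]
Then $\phi/\phi'=\psi$, $\phi'(1)=\frac12$ and $(\log\phi')'=(1-\omega)/\psi\ge7/t$. So $\phi$ is strictly convex, and $\phi,\phi'\to0$ at $0$. Extend $\phi$ by $0$ for $t\le0$ and affinely for $t\ge1$, as a convex $\mathcal C^1$ function. Let $h(s,t)=\eta\max\{|s|,\phi(t)\}$.

Apply \eqref{facet} at $x^2=(-d,d)$ with $v=(-\eta,0)$. Since $\phi(d)\le d/2\le d/(1+\eta^2)$, we get $x^3=(0,d)$. For $t>0$, the projection of $(0,t,0)$ onto the epigraph of $(s,t)\mapsto\eta\phi(t)$ is $(0,u,\eta\phi(u))$, where $t=u+\eta^2\phi(u)\phi'(u)$. This point belongs to $K$, so it is also the projection onto $K$. Hence $C(0,t)=(0,t')$ with $t'=u-\phi(u)/\phi'(u)>0$. For $t\le1$,
\[
t-t'=\psi(u)\big(1+\eta^2\phi'(u)^2\big)\le2\psi(t)\le2t\,\omega(t)\le t/4 .
\]
So $x^k=(0,t_k)$ for $k\geq3$, with $t_k$ positive and decreasing to $0$. For large $j$, the first $t_k$ that is at most $2^{-j}$ exceeds $\frac34\,2^{-j}$. The next $N_{j+1}$ steps multiply it by at least $(1-1/(4N_{j+1}))^{N_{j+1}}\ge\frac34$. Thus $t_k>2^{-j-1}\ge\sqrt{\varepsilon_k}$ for $N_j\le k\le N_{j+1}$, and $t_k/\varepsilon_k\to\infty$.
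\end{proof}

Item (i) is consistent with the error bound theorem of \cite{ABBIS}, which compares two upper bounds. It shows that the actual constants can be in the opposite order, with that of MAP as close to $0$, and that of CRM as close to $1$, as one wishes.

Our results under FT concern extreme sequences and do not describe typical starting points. We conjecture that under FT the starting points from which MAP beats CRM form a set of Lebesgue measure zero.

\begin{thebibliography}{99}

\bibitem{ABBIS} Arefidamghani, R., Behling, R., Bello-Cruz, Y., Iusem, A.N., Santos, L.-R.: The circumcentered-reflection method achieves better rates than alternating projections. Comput. Optim. Appl. \textbf{79}, 507--530 (2021)

\bibitem{BDHP} Bauschke, H.H., Deutsch, F., Hundal, H., Park, S.-H.: Accelerating the convergence of the method of alternating projections. Trans. Amer. Math. Soc. \textbf{355}, 3433--3461 (2003)

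\bibitem{BBS18} Behling, R., Bello-Cruz, Y., Santos, L.-R.: Circumcentering the Douglas--Rachford method. Numer. Algorithms \textbf{78}, 759--776 (2018)

\bibitem{BBS21} Behling, R., Bello-Cruz, Y., Santos, L.-R.: On the circumcentered-reflection method for the convex feasibility problem. Numer. Algorithms \textbf{86}, 1475--1494 (2021)

\bibitem{BC26a} Bello-Cruz, Y.: On the sharp linear convergence rate of the circumcentered-reflection method on subspaces. arXiv:2606.07888 (2026)

\bibitem{BC26b} Bello-Cruz, Y.: Q-quadratic convergence of the centralized circumcentered-reflection method under a relative interior condition. arXiv:2604.11450 (2026)

\bibitem{BLY} Borwein, J.M., Li, G., Yao, L.: Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets. SIAM J. Optim. \textbf{24}, 498--527 (2014)

\bibitem{CG} Cheney, W., Goldstein, A.A.: Proximity maps for convex sets. Proc. Amer. Math. Soc. \textbf{10}, 448--450 (1959)

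\bibitem{DDJ} Davis, D., Drusvyatskiy, D., Jiang, L.: Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791 (2024)

\bibitem{He} He, C., Gao, W., Jiang, B., Udell, M., Zhang, S.: New results on the Polyak stepsize: tight convergence analysis and universal function classes. arXiv:2512.06231 (2025)

\bibitem{OSW} Ochiai, H., Sekiguchi, Y., Waki, H.: Exact convergence rates of alternating projections for nontransversal intersections. Jpn. J. Ind. Appl. Math. \textbf{41} (2024)

\bibitem{Pierra} Pierra, G.: Decomposition through formalization in a product space. Math. Program. \textbf{28}, 96--115 (1984)

\bibitem{Polyak} Polyak, B.T.: Minimization of unsmooth functionals. USSR Comput. Math. Math. Phys. \textbf{9}(3), 14--29 (1969)

\bibitem{Schulz} Schulz, H.: Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms. Indiana Univ. Math. J. \textbf{40}, 1267--1275 (1991)

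\end{thebibliography}
\end{document}
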